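# Imaginary Bidders in Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Kumar, Rudra and Wu showed that an online auction for a digital good, with valuations in $[1,h]$, can be $(1+\epsilon)$-competitive with the best fixed price once that price earns $\frac{24h}{\epsilon^2}(\ln\ln h+\ln\frac4\epsilon)$. We give a short direct proof that uses no theorem on expert advice. Our auction imagines a geometric number of additional bidders, and collects from each real bidder a fixed fraction of the amount by which that bidder raises the expected optimal revenue. The expected payments telescope, and the only substantial estimate is a variance calculation. The same proof lowers the threshold to $8h/\epsilon^2$.

## 1 Introduction

The seller of a digital good never runs out of copies, so the only difficulty is deciding what to charge. In an online auction, introduced for such goods by Bar-Yossef et al. [2], this is decided for one bidder at a time, with no statistical model of those still to come.

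Bidders $1,\dots,n$ have valuations $\overline v=(v_1,\dots,v_n)$ in $[1,h]$, where $h>1$ is known. The auction chooses a possibly random price $s_i$ using only the first $i-1$ bids. Bidder $i$ buys at that price if the bid is at least $s_i$. Truthful bidding is then optimal, so we identify bids with valuations. Let $R_A(\overline v)$ be the expected revenue of auction $A$, and let $\mathcal F(\overline v)$ be the revenue of the best fixed price. We call $A$ *$c$-competitive* on $\overline v$ if $R_A(\overline v)\ge\mathcal F(\overline v)/c$.

The main theorem of Blum et al. [4, Theorem 2] provides, for each $\epsilon\in(0,1]$, an auction that is $(1+\epsilon)$-competitive whenever

$$\mathcal F(\overline v)\ \ge\ \frac{24h}{\epsilon^2}\Big(\ln\ln h+\ln\frac4\epsilon\Big).\tag{1}$$

Their proof restricts prices to a grid, treats the grid points as experts, bounds the regret of weighted majority [1,10,16], and balances the resulting errors. Later proofs keep this plan and change the learning algorithm. Blum and Hartline [3] adapt the perturbed leader method [14] and reduce the additive loss to $O(\frac h\epsilon\log\frac1\epsilon)$. That method needs a "be the leader" lemma, a coupling argument for stability, and a bound on the largest perturbation; see Hartline [12] for a recent exposition. Bubeck et al. [5] use mirror descent to make the loss scale with the best price.

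In Section 2, we prove the result without a reduction to experts. There is no stability argument, no rounding error to balance, and no approximation of exponentials. The auction has one parameter, and its expected revenue is given by an exact formula. Its additive loss is $O(h/\epsilon)$, which matches the order of the known lower bound [5,13].

The simplification comes from changing the auction. Since the statement in [4] names weighted majority specifically, Section 3 also verifies the guarantee for that auction. That section condenses the classical argument, and Section 2 does not depend on it.

Our ingredients have precedents. Hallucinating with geometric coin flips comes from [3,14], where each expert receives its own perturbation. Valuing a position by a random continuation goes back to Cover [8]; see also Rakhlin et al. [17] and, for geometric horizons, Gravin et al. [11]. Chen, Gravin and Lu [6, Section 3] observe that a monotone payment function can be collected when its mean under the equal-revenue distribution is at most one. They also collect increments of a benchmark in random-order auctions [7]. The maximal inequality we need is due to Dubins and Schwarz [9], and we prove it by the squaring device of Kingman [15]. To our knowledge, the new step is to combine a geometric continuation with subadditivity of $\mathcal F$. This reduces the analysis of every bid history to a single estimate for the empty history.

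## 2 Online auctions: charging the marginal value

For a multiset $S$ of bids, let $r_p(S)=p\cdot|\{b\in S: b\ge p\}|$, so that $\mathcal F(S)=\max_{p\in[1,h]}r_p(S)$. We write $+$ for adding bids to a multiset.

An *imaginary bid* $z\in[1,h]$ has the equal-revenue distribution:

$$\Pr[z\ge p]=1/p\qquad(1\le p\le h).$$

Every price in $[1,h]$ earns $1$ from it in expectation.

Given $\delta>0$, put $\tau=h/\delta^2$. Toss a coin with heads probability $\tau/(\tau+1)$ until it shows tails, drawing an independent imaginary bid for each head. Let $Z$ be the resulting multiset, so that $\mathbf E|Z|=\tau$. Define

$$\Phi(S)=\mathbf E\,\mathcal F(S+Z),\qquad f_S(b)=\Phi(S+b)-\Phi(S).$$

Adding a bid $b$ raises $\mathcal F$ by an amount in $[0,h]$ that is continuous and nondecreasing in $b$. The same is therefore true of $f_S$, so there is a measure $\mu_S$ on $[1,h]$ with $\mu_S([1,b])=f_S(b)$. Figure 1 gives the auction.

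> **Algorithm IB**
>
> **Parameter:** A real $\delta>0$.
>
> **For each bidder** $i$, with $S=\{v_1,\dots,v_{i-1}\}$:
>
> Draw the price $s_i$ according to the measure $\dfrac{d\mu_S(p)}{(1+\delta)\,p}$.
>
> With the remaining probability, decline to sell.

Fig. 1. The imaginary bidders auction

**Theorem 1** *Auction* **IB** *is well defined, and for every valuation sequence $\overline v$,*

$$R_{\mathbf{IB}}(\overline v)=\frac{\Phi(\overline v)-\Phi(\emptyset)}{1+\delta}\ \ge\ \frac{\mathcal F(\overline v)-h/\delta}{1+\delta}.$$

**Proof.** We use one estimate, which is proved in the last step:

$$\Phi(\emptyset)\ \le\ \tau+\sqrt{h\tau}\ =\ (1+\delta)\tau.\tag{2}$$

*The probabilities total at most one.* Conditioning on the first toss gives $(\tau+1)\Phi(S)=\mathcal F(S)+\tau\,\mathbf E\,\Phi(S+z)$. Rearranging, and using $\mathcal F(S+Z)\le\mathcal F(S)+\mathcal F(Z)$, we get

$$\tau\,\mathbf E f_S(z)=\Phi(S)-\mathcal F(S)\le\Phi(\emptyset).$$

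Hence, by (2),

$$\int\frac{d\mu_S(p)}{p}=\int\Pr[z\ge p]\,d\mu_S(p)=\mathbf E f_S(z)\le1+\delta.$$

*The payments telescope.* The expected payment of bidder $i$ is

$$\int_{[1,v_i]}p\cdot\frac{d\mu_S(p)}{(1+\delta)p}=\frac{\Phi(S+v_i)-\Phi(S)}{1+\delta}.$$

Summing over $i$ gives the stated equality. The best price for $\overline v$ earns $\tau$ from $Z$ in expectation, so $\Phi(\overline v)\ge\mathcal F(\overline v)+\tau$. With (2) and $\delta\tau=h/\delta$, this gives the stated inequality.

*Proof of (2).* Condition on $|Z|=m$. Take any prices $1=p_0<\dots<p_k=h$, and put

$$M_j=r_{p_j}(Z),\qquad D_j=\max_{i\le j}M_i-M_j.$$

A bid that reaches $p_j$ also reaches $p_{j+1}$ with probability $p_j/p_{j+1}$. Thus $\xi_j=M_{j+1}-M_j$ has mean zero given $M_0,\dots,M_j$. Since $D_{j+1}=\max(D_j-\xi_j,0)$, squaring gives $\mathbf E D_{j+1}^2\le\mathbf E D_j^2+\mathbf E\xi_j^2$. Now $D_0=0$, $M_0=m$, and $M_k/h$ is binomial with parameters $m$ and $1/h$, so

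$$\mathbf E D_k^2\le\sum_{j<k}\mathbf E\xi_j^2=\operatorname{Var}M_k\le hm.$$

Therefore $\mathbf E\max_jM_j=m+\mathbf E D_k\le m+\sqrt{hm}$. As $\mathcal F(Z)$ exceeds $\max_jM_j$ by at most $m\max_j(p_{j+1}-p_j)$, which can be made arbitrarily small, the same bound holds for $\mathbf E\,\mathcal F(Z)$. Averaging over $m$ and using $\mathbf E\sqrt{|Z|}\le\sqrt\tau$ gives (2). $\square$

The main result follows by choosing $\delta$.

**Theorem 2** *For every $\epsilon\in(0,1]$, auction* **IB** *with $\delta=\epsilon/2$ is $(1+\epsilon)$-competitive on all sequences with $\mathcal F(\overline v)\ge8h/\epsilon^2$. Consequently, for every $h>1$, there is an online auction that is $(1+\epsilon)$-competitive on all sequences satisfying (1).*

**Proof.** Here $h/\delta\le\epsilon\mathcal F(\overline v)/4$, so

$$R_{\mathbf{IB}}(\overline v)\ge\frac{1-\epsilon/4}{1+\epsilon/2}\,\mathcal F(\overline v)\ge\frac{\mathcal F(\overline v)}{1+\epsilon}.$$

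If $h>1+\epsilon$, then $\frac4\epsilon\ln h\ge4\ln2>e$, so (1) implies $\mathcal F(\overline v)\ge24h/\epsilon^2$. If $h\le1+\epsilon$, the fixed price $1$ is already $(1+\epsilon)$-competitive. $\square$

Theorem 2 removes both logarithms from (1). The remaining order $h/\epsilon^2$ is optimal: Bubeck et al. [5, Section 1.3] note that the sample complexity lower bound of Huang et al. [13] carries over to online auctions. A change of auction is necessary for this improvement, since weighted majority cannot avoid the factor $\log\log h$ [4, Theorem 3].

## 3 Weighted majority: the original auction

Let $\alpha=\epsilon/3$, and let $X$ consist of the $\ell$ powers of $1+\alpha$ in $[1,h]$. After seeing bids $S$, the auction **WM** of [4] offers $x\in X$ with probability proportional to the weight $(1+\alpha)^{r_x(S)/h}$.

The statement in [4] tacitly assumes that $h$ is not too close to $1$. For example, take $\epsilon=1$, $h=4/3$, and four bids of $1.3$. Then (1) holds and $\mathcal F=5.2$, but **WM** earns less than $2.32$. Assuming $h\ge e^\epsilon$ is enough, and this includes every $h$ with $\ln\ln h\ge0$. The argument below is that of [1,4,10,16].

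**Theorem 3** *[4, Theorem 2] For $\epsilon\in(0,1]$ and $h\ge e^\epsilon$, auction* **WM** *is $(1+\epsilon)$-competitive on all sequences satisfying (1).*

**Proof.** Since $(1+\alpha)^t\le1+\alpha t$ on $[0,1]$, a bidder with expected payment $\rho$ multiplies the total weight by at most $1+\alpha\rho/h\le e^{\alpha\rho/h}$. Some price in $X$ earns at least $\mathcal F/(1+\alpha)$, so

$$(1+\alpha)^{\mathcal F/((1+\alpha)h)}\le\ell\,e^{\alpha R_{\mathbf{WM}}/h}.$$

Using $\ln(1+\alpha)\ge\alpha/(1+\alpha/2)$ and then $\alpha\le1/3$, we obtain

$$R_{\mathbf{WM}}\ge\frac{\mathcal F}{(1+\alpha)(1+\alpha/2)}-\frac{h\ln\ell}{\alpha}\ge\frac{\mathcal F}{1+3\alpha}+\frac{3\alpha}{7}\mathcal F-\frac{h\ln\ell}{\alpha}.$$

Put $y=\frac4\epsilon\ln h\ge4$. By (1), the middle term on the right is at least $\frac{8h}{7\alpha}\ln y$. Also $\ell\le1+\ln h/\ln(1+\alpha)\le1+\frac78y\le\frac98y$, so $\ln\ell\le\frac87\ln y$. Thus $R_{\mathbf{WM}}\ge\mathcal F/(1+3\alpha)=\mathcal F/(1+\epsilon)$. $\square$

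## 4 Extensions and Conclusions

The exact formula in Theorem 1 shows that the expected revenue of **IB** does not depend on the order of arrival. The theorem also gives $\mathcal F-R_{\mathbf{IB}}\le\delta R_{\mathbf{IB}}+h/\delta\le\delta hn+h/\delta$. When $n$ is known, taking $\delta=1/\sqrt n$ therefore yields regret at most $2h\sqrt n$, with no logarithmic factor.

We have obtained a $(1+\epsilon)$-competitive online auction from a first-toss identity, a telescoping sum, and the variance of a binomial. The auction is defined through expectations, and we make no claim about its running time; weighted majority remains easier to implement. It also needs to see the bids, so the separate posted price results of [3,4] are not covered. It would be interesting to find an equally direct argument for that setting.
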